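\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\numberwithin{equation}{section}

\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\scap}{Cap}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[A Short Proof of an Isoperimetric Result]{A Short Proof of an Isoperimetric Result of Barnes, \"Ozg\"ur and Wu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60D05; Secondary 52A40}


\keywords{spherical caps, concentration of measure, Brunn--Minkowski inequality}

\begin{abstract}
Barnes, \"Ozg\"ur and Wu proved that, in high dimensions, a measurable subset of the sphere is very likely to meet a slightly enlarged random cap in almost as much area as a cap of the same measure would typically share with the unenlarged one. Their proof rests on the Baernstein--Taylor rearrangement inequality. We prove the same theorem by double counting, using neither rearrangement nor the spherical isoperimetric inequality. The only geometric inequality we import is the Euclidean Brunn--Minkowski inequality.
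\end{abstract}

\maketitle

\section{Introduction}

Write $\Sph$ for the sphere of radius $R$ about the origin of $\mathbb{R}^m$, $\mu$ for its surface measure, and $\PP=\mu/\mu(\Sph)$ for the uniform distribution. All sets below are measurable, and $\bY$ is a random point with law $\PP$. The cap with pole $\bz$ and angle $\theta$ is
$$
\scap(\bz,\theta)=\{\bx\in\Sph:\angle(\bx,\bz)\le\theta\},
$$
where $\angle(\bx,\bz)\in[0,\pi]$ is the angle between the two vectors. The \emph{effective angle} of a set $A$ is the number $\theta\in[0,\pi]$ for which $\mu(\scap(\bz,\theta))=\mu(A)$.

A well-known consequence of L\'evy's isoperimetric inequality \cite{levy} is the blowing-up lemma: if $A$ has effective angle $\theta>0$ and $m$ is large, then a cap about $\bY$ whose angle is a little more than $\max\{\pi/2-\theta,0\}$ is very likely to meet $A$. Barnes, \"Ozg\"ur and Wu determined how much of $A$ a wider cap must capture.

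\begin{theorem}[Barnes, \"Ozg\"ur and Wu \cite{BOW}]\label{thm:main}
For every $\epsilon>0$ there is a number $M(\epsilon)$, depending on $\epsilon$ alone, with the following property. Suppose that $m>M(\epsilon)$, that $A\subseteq\Sph$ has effective angle $\theta>0$, and that $\omega\in[0,\pi]$ satisfies $\theta+\omega>\pi/2$. Put
$$
V=\mu\big(\scap(\bz_0,\theta)\cap\scap(\by_0,\omega)\big),
$$
where $\bz_0,\by_0\in\Sph$ are orthogonal. Then
$$
\PP\Big(\mu\big(A\cap\scap(\bY,\omega+\epsilon)\big)>(1-\epsilon)V\Big)\ge1-\epsilon .
$$
\end{theorem}

The benchmark $V$ comes from the example $A=\scap(\bz_0,\theta)$, whose pole is nearly orthogonal to $\bY$ with high probability. The theorem says that no set of the same measure does appreciably worse.

The result arose in the solution of Cover's problem for the Gaussian relay channel \cite{WBO}. The proofs in \cite{WBO,BOW} apply the rearrangement inequality of Baernstein and Taylor \cite{BT} and then analyze the rearranged intersection function. Bai, Wu and \"Ozg\"ur \cite[Proposition 3.3]{BWO} later used information constrained optimal transport to prove an asymptotic variant for fixed $\theta,\omega\le\pi/2$, in which the cap is not enlarged and $V$ is recovered up to a factor $e^{-\epsilon m}$. Brunn--Minkowski theory was brought to Cover's problem, for discrete channels, by Liu \cite{liu}.

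In this note we prove Theorem~\ref{thm:main} for all admissible angles by counting close pairs between $A$ and the set $B$ of points where the conclusion fails. Here is the idea in the main range $\theta,\omega<\pi/2$, ignoring small errors. Define $r$ by $\sin\theta\cos r=\cos\omega$. If $B$ is not small, then neither is the set of points $\bz$ such that $B$ fills a fixed fraction of $\scap(\bz,r)$. By the Brunn--Minkowski inequality, half of the points $\bx\in A$ are within angle $\pi/2-\theta$ of such a $\bz$, and nearly all of $\scap(\bz,r)$ is then within angle $\omega$ of $\bx$. The close pairs therefore have probability at least about
$$
(\sin\theta\sin r)^m=(\sin^2\theta-\cos^2\omega)^{m/2},
$$
which is the exponential order of $V/\mu(\Sph)$. The extra angle $\epsilon$ gains an exponential factor, which absorbs all the errors and contradicts the definition of $B$.

Two ingredients have precedents. Lemma~\ref{lem:far} is a form of the blowing-up lemma, and its proof is the argument of Arias-de-Reyna, Ball and Villa \cite{ABV} (see also \cite[Chapter 14]{matousek}) with unequal weights. The passage from $\bx$ to $\bz$ and then to a random point of a cap is an analogue for sets of the coupling in \cite{BWO}, which combines a transport map with independent Gaussian noise.

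\section{Volume Estimates on the Sphere}

Theorem~\ref{thm:main} is invariant under scaling, so from now on $R=1$. We also assume $m\ge3$. Our tool is the following textbook inequality; see \cite{gardner} or \cite[Chapter 12]{matousek}.

\begin{theorem}[Brunn--Minkowski]\label{thm:BM}
If $K,L\subseteq\mathbb{R}^m$ are nonempty and compact, then
$$
\vol(K+L)^{1/m}\ge\vol(K)^{1/m}+\vol(L)^{1/m}.
$$
\end{theorem}

\begin{lemma}\label{lem:far}
Let $0<\delta<1$ and $s\ge0$. Let $E,G\subseteq\Sph$ be closed sets with $\ip{\bx}{\bz}\le s$ for all $\bx\in E$ and $\bz\in G$. If $\PP(G)\ge(1-\delta^2/2)^m$, then $\PP(E)\le(s+\delta)^m$.
\end{lemma}

\begin{proof}
We may assume that $E$ is nonempty. The cones $K=[0,1]\cdot E$ and $L=[0,1]\cdot G$ occupy fractions $\PP(E)$ and $\PP(G)$ of the unit ball. Every point of $\delta K+L$ has norm at most $(1+2\delta s+\delta^2)^{1/2}\le1+\delta s+\delta^2/2$. Theorem~\ref{thm:BM} therefore gives
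$$
\delta\,\PP(E)^{1/m}\le1+\delta s+\delta^2/2-\PP(G)^{1/m}\le\delta(s+\delta),
$$
as claimed.
\end{proof}

We also record two standard computations. For $0\le\alpha\le\pi/2$,
\begin{equation}\label{eq:cap}
\PP(\scap(\bz,\alpha))
=\frac{\int_0^\alpha\sin^{m-2}\phi\,d\phi}{\int_0^\pi\sin^{m-2}\phi\,d\phi}
\ge\frac12\int_0^\alpha\sin^{m-2}\phi\,\cos\phi\,d\phi
\ge\frac{\sin^m\alpha}{2m}.
\end{equation}
For orthogonal $\bz_0,\by_0\in\Sph$, the variable $1-\ip{\bY}{\bz_0}^2-\ip{\bY}{\by_0}^2$ has the $\mathrm{Beta}(m/2-1,1)$ distribution, that is,
\begin{equation}\label{eq:beta}
\PP\big(\ip{\bY}{\bz_0}^2+\ip{\bY}{\by_0}^2\ge1-\rho\big)=\rho^{m/2-1},\qquad0\le\rho\le1.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

We may assume $\epsilon<1$. Put $\delta=(1-\cos\epsilon)/4$, and choose $M(\epsilon)\ge3$ so that every $m>M(\epsilon)$ satisfies
\begin{equation}\label{eq:M}
\frac{1}{(m-1)\delta^2}\le\frac{\epsilon^2}{4},\qquad
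\Big(1-\frac{\delta^2}{2}\Big)^m\le\frac{\epsilon}{4m},\qquad
(1+\delta^2)^{m/2-1}>\frac{32m^2}{\epsilon\delta^2}.
\end{equation}

Let $c=\cos\omega$, and call $\bx,\by\in\Sph$ \emph{close} if $\ip{\bx}{\by}\ge c-4\delta$. Close points satisfy $\angle(\bx,\by)\le\omega+\epsilon$. This is trivial if $\omega+\epsilon\ge\pi$, and otherwise it follows from
$$
\cos\omega-\cos(\omega+\epsilon)=2\sin(\omega+\epsilon/2)\sin(\epsilon/2)\ge2\sin^2(\epsilon/2)=4\delta .
$$
Set $v=V/\mu(\Sph)$ and
$$
\psi(\by)=\PP(\{\bx\in A:\bx\text{ is close to }\by\}),\qquad
B=\{\by:\psi(\by)\le(1-\epsilon)v\}.
$$
It suffices to show that $\PP(B)\le\epsilon$.

\subsection*{The case $c\le3\delta$}
Points that are not close now have inner product less than $-\delta$. Since $\EE\ip{\bx}{\bY}^2=1/m$, a given $\bx$ fails to be close to $\bY$ with probability at most $1/(m\delta^2)\le\epsilon^2$. Hence the nonnegative function $\PP(A)-\psi$ has mean at most $\epsilon^2\PP(A)$. On $B$ it is at least $\epsilon\PP(A)>0$, because $v\le\PP(A)$. Markov's inequality gives $\PP(B)\le\epsilon$.

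\subsection*{The case $c>3\delta$}
Suppose that $\PP(B)>\epsilon$. Let $a=\sin(\min\{\theta,\pi/2\})$. The hypothesis $\theta+\omega>\pi/2$ gives $a\ge c>3\delta$, so we can define $r\in(0,\pi/2)$ by
$$
a\cos r=c-\delta .
$$
Let $\kappa$ be the probability of a cap of angle $r$, and put
\begin{align*}
G&=\{\bz\in\Sph:\PP(B\cap\scap(\bz,r))\ge\epsilon\kappa/2\},\\
E&=\{\bx\in\Sph:\ip{\bx}{\bz}\le a-2\delta\text{ for all }\bz\in G\}.
\end{align*}

\emph{Much of $A$ lies outside $E$.}
The function $\bz\mapsto\PP(B\cap\scap(\bz,r))$ is continuous, is at most $\kappa$, and has mean $\kappa\PP(B)>\epsilon\kappa$. Thus $G$ is closed and $\PP(G)\ge\epsilon/2$. The set $E$ is closed as well. By Lemma~\ref{lem:far} and the second condition in \eqref{eq:M},
$$
\PP(E)\le(a-\delta)^m\le a^m(1-\delta)^m\le\frac{a^m}{4m}.
$$
Since $\PP(A)\ge a^m/(2m)$ by \eqref{eq:cap}, we get $\PP(A\setminus E)\ge a^m/(4m)$.

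\smallskip
\emph{Each point outside $E$ is close to many points of $B$.}
Given $\bx\notin E$, choose $\bz\in G$ with $\ip{\bx}{\bz}>a-2\delta$, and write $\bx=\ip{\bx}{\bz}\bz+\bx'$. If $\bU$ is uniform on $\scap(\bz,r)$, then
$$
\ip{\bx}{\bU}\ge(a-2\delta)\cos r+\ip{\bx'}{\bU}\ge c-3\delta+\ip{\bx'}{\bU}.
$$
By symmetry, $\bU$ has the same second moment in every direction orthogonal to $\bz$, so $\EE\ip{\bx'}{\bU}^2\le1/(m-1)$. Hence $\bU$ fails to be close to $\bx$ with probability at most $1/((m-1)\delta^2)\le\epsilon/4$. On the other hand, $\bU\in B$ with probability at least $\epsilon/2$, because $\bz\in G$. Therefore
$$
\PP(\{\by\in B:\by\text{ is close to }\bx\})\ge\epsilon\kappa/4 .
$$

\emph{Counting the close pairs.}
Put $\rho=a^2-c^2\in[0,1]$, and note that $(a\sin r)^2=a^2-(c-\delta)^2\ge\rho+\delta^2$. The integral of $\psi$ over $B$ measures the close pairs in $A\times B$. As $\psi\le v$ on $B$, Fubini's theorem, the last two steps and \eqref{eq:cap} yield
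\begin{equation}\label{eq:lower}
v\ge\int_B\psi\,d\PP
\ge\PP(A\setminus E)\,\frac{\epsilon\kappa}{4}
\ge\frac{\epsilon(a\sin r)^m}{32m^2}
\ge\frac{\epsilon\delta^2}{32m^2}\,(\rho+\delta^2)^{m/2-1}.
\end{equation}
Finally, every $\bx\in\scap(\bz_0,\theta)\cap\scap(\by_0,\omega)$ satisfies $\ip{\bx}{\by_0}^2\ge c^2$ and $\ip{\bx}{\bz_0}^2\ge1-a^2$, the latter being trivial when $\theta>\pi/2$. So \eqref{eq:beta} gives
\begin{equation}\label{eq:upper}
v\le\rho^{m/2-1}\le\Big(\frac{\rho+\delta^2}{1+\delta^2}\Big)^{m/2-1}.
\end{equation}
Together, \eqref{eq:lower} and \eqref{eq:upper} contradict the third condition in \eqref{eq:M}. Hence $\PP(B)\le\epsilon$, and the theorem is proved. \qed

\begin{remark}
Theorem~\ref{thm:main} does not specify the size of $M(\epsilon)$, and we have not optimized it. As $\epsilon\to0$, the conditions \eqref{eq:M} allow $M(\epsilon)=O(\epsilon^{-6})$. The proof in \cite{BOW}, combined with the usual tail bound for caps, gives the smaller threshold $O(\epsilon^{-2}\log(1/\epsilon))$.
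\end{remark}

\begin{thebibliography}{9}

\bibitem{ABV}
J.~Arias-de-Reyna, K.~Ball and R.~Villa, \emph{Concentration of the distance in finite dimensional normed spaces}, Mathematika \textbf{45} (1998), 245--252.

\bibitem{BT}
A.~Baernstein II and B.~A.~Taylor, \emph{Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space}, Duke Math. J. \textbf{43} (1976), 245--268.

\bibitem{BWO}
Y.~Bai, X.~Wu and A.~\"Ozg\"ur, \emph{Information constrained optimal transport: from Talagrand, to Marton, to Cover}, arXiv:2008.10249.

\bibitem{BOW}
L.~P.~Barnes, A.~\"Ozg\"ur and X.~Wu, \emph{An isoperimetric result on high-dimensional spheres}, arXiv:1811.10533.

\bibitem{gardner}
R.~J.~Gardner, \emph{The Brunn--Minkowski inequality}, Bull. Amer. Math. Soc. (N.S.) \textbf{39} (2002), 355--405.

\bibitem{levy}
P.~L\'evy, \emph{Probl\`emes concrets d'analyse fonctionnelle}, 2nd ed., Gauthier-Villars, Paris, 1951.

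\bibitem{liu}
J.~Liu, \emph{Minoration via mixed volumes and Cover's problem for general channels}, arXiv:2012.14521.

\bibitem{matousek}
J.~Matou\v{s}ek, \emph{Lectures on discrete geometry}, Graduate Texts in Mathematics, vol.~212, Springer, New York, 2002.

\bibitem{WBO}
X.~Wu, L.~P.~Barnes and A.~\"Ozg\"ur, \emph{``The capacity of the relay channel'': solution to Cover's problem in the Gaussian case}, arXiv:1701.02043.

\end{thebibliography}

\end{document}
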